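# Intermittent Attitude Tracking at the Rotation Rate Limit: An Inverse-Square Law for the Worst-Case Activation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often an on/off sample-and-hold controller must act when the reference attitude approaches a hard rotation rate limit. The spacecraft is rigid, the inertia and the reference are known, the state is measured exactly, and the disturbance is only known to be bounded. Given a torque reserve, every reference that obeys the limit and has bounded angular acceleration can be tracked to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ activations per unit time. No rate margin is needed. A steady spin at the limit shows that no deterministic controller improves this order. For a steady spin of rate $w$ under the limit $\Omega$, the deciding quantity is $\mu=\Omega-w\sqrt{1-\varepsilon^2}$. No finite activation rate suffices if $\mu\le0$. As $\varepsilon\to0$ with $0<\mu=o(\sqrt\varepsilon)$, the least worst-case rate is asymptotic to $C/\mu$, with $C$ in closed form. This last result needs an explicit torque condition and excludes one borderline magnitude of the gyroscopic drift.

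**Index Terms:** Constrained attitude control; intermittent control; event-triggered control; performance limits.

## I. INTRODUCTION

Spacecraft actuators tolerate a limited number of activations, and most are spent in steady-state operation. It is therefore useful to know the least activation rate that a given accuracy requires.

Ong, Bahati and Ames [2] governed an intermittent controller by separate turn-on and turn-off triggers. Lei et al. applied this idea to attitude reorientation [3], and then to tracking with saturation and a rotation rate limit [1]. The main theorem of [1] asserts uniform ultimate boundedness, and its simulation uses 32 activations where a periodic controller uses 150. The trade-off between accuracy and activation count is discussed there only qualitatively. The rate limit is handled by adding a bounded virtual control to the reference rate, which needs a margin between that rate and the limit. Related designs enlarge the correction to the greatest size the limit permits [4], or use a triggered reference governor for torque and pointing constraints [5].

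Some limits on sparse actuation are known. Leomanni et al. [6] minimize thruster switching through limit cycles, whose frequency under a constant disturbance has the classical order $\varepsilon^{-1/2}$. Antunes and Hespanha [7] show, under regularity assumptions, that event-triggered control of a linear plant cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. Zapf et al. [8] bound the worst-case accuracy of a sampled double integrator. These results do not treat a reference that runs near a rate limit, where the classical order turns out to fail.

This paper asks how far the margin and the activation rate in [1] can be reduced. Its contributions are as follows.

**1.** Given a torque reserve and a reference known in advance, the margin can be removed. For references with bounded angular acceleration and margin $m\ge0$, the worst case requires a rate of exact order $\varepsilon^{-1/2}+(m+\Omega\varepsilon^2)^{-1}$.

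**2.** For steady spins, under stated torque conditions, the exact tracking threshold is found. It lies slightly above the rate limit. The leading constant of the activation rate near this threshold is also found, apart from one borderline case. A new composite trigger attains it. When the disturbance dominates the gyroscopic drift, periodic sample-and-hold control asymptotically needs at least three times as many activations.

Several ideas are borrowed. The two-trigger architecture comes from [1]–[3]. Shortening a curve along parallel fields is the device of Myers' theorem [9], and the net rotation produced by coning is classical [10]. Using an accumulated backlog as a multiplier is standard in queueing control [11]. Disturbances built against a given scheduler appear in [7], and mirrored disturbances in [8].

*Notations.* $\|\cdot\|$ is the Euclidean norm, $a_+=\max(a,0)$, and $\overline f=\limsup_{T\to\infty}T^{-1}\int_0^Tf\,dt$. Vectors in $\mathbb R^3$ are identified with pure quaternions. A quaternion $p$ has scalar part $p_0$ and vector part $p_v$. The letter $c$ denotes positive constants that may change between lines. They depend only on fixed data, and never on the accuracy, the margin or the disturbance signal.

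## II. PROBLEM FORMULATION

### A. System Modeling

The attitude $q_s$ and the reference $q_d$ are unit quaternions satisfying

$$\dot q_s=\tfrac12q_s\omega_s,\qquad \dot q_d=\tfrac12q_d\omega_d,\qquad J\dot\omega_s=-\omega_s\times J\omega_s+u+d. \tag{1}$$

The tracking error is $q_e=q_d^{-1}q_s$. This is the model of [1].

**Assumption 1.** The inertia $J$ is known, symmetric and positive definite, with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$. The reference is known in advance, and the state is measured exactly.

**Assumption 2.** The disturbance is any measurable signal with $\|d(t)\|\le D$, where $D>0$ is known.

A *guide* is an auxiliary attitude trajectory $q_r$ with Lipschitz angular velocity $\omega_r$. Put $p=q_r^{-1}q_s$, $x=2p_v$ and $v=\omega_s-\omega_r$. Quaternion multiplication gives

$$\dot x=p_0v+\tfrac12x\times(\omega_s+\omega_r),\qquad \|q_{ev}\|\le\|(q_d^{-1}q_r)_v\|+\tfrac12\|x\|. \tag{2}$$

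### B. Constraint Description

The rate limit is $\|\omega_s\|\le\Omega$. The initial state is arbitrary, subject to $\|\omega_s(0)\|<\Omega$. Under the limit, the gyroscopic torque is bounded by $G=\frac12\Omega^2(\lambda_{\max}-\lambda_{\min})$.

An *activation*, or *pulse*, is an interval $[t_j^{\rm on},t_j^{\rm off})$ of length at most $T_{\max}$ on which $u$ is constant and $|u_i|\le U$ for each axis. Activations are disjoint but may be adjacent. Outside them $u=0$, and the actuators *rest*.

A *controller* is any deterministic rule that decides, from the state on $[0,t]$, whether an activation starts or ends at $t$ and which torque is held. The number $N(T)$ of activations started before any time $T$ must be finite. This class contains the on/off architecture of [1], with triggers firing when their thresholds are reached.

### C. Control Objective

For $0<\varepsilon<1$, a controller is *admissible* if, for every disturbance, it never violates the rate limit and achieves $\limsup_{t\to\infty}\|q_{ev}\|\le\varepsilon$. The quantity to be determined is

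$$\nu^*=\inf_{\text{admissible controllers}}\ \sup_d\ \limsup_{T\to\infty}\frac{N(T)}T,$$

with $\nu^*=\infty$ if no controller is admissible.

## III. MAIN DESIGN

This section constructs the controller for a *steady spin* $\omega_d\equiv wn$, where $\|n\|=1$ and $w\ge0$. Define

$$\mu=\Omega-w\sqrt{1-\varepsilon^2},\qquad \Delta=D\|J^{-1}n\|,\qquad g=-\Omega^2n^{\mathsf T}J^{-1}(n\times Jn).$$

At $\omega_s=\Omega n$, the disturbance can change $\frac d{dt}\|\omega_s\|$ by up to $\Delta$, and $g$ is the gyroscopic contribution to this derivative. Put

$$C(\Delta,g)=\begin{cases}\dfrac{2\Delta(3\Delta^2-g^2)}{9\Delta^2-g^2},&|g|\le\Delta,\\[3mm] \dfrac{\Delta(\Delta+|g|)}{3\Delta+|g|},&|g|\ge\Delta.\end{cases} \tag{3}$$

This function is continuous, and $\Delta/2\le C<\Delta$.

### A. Guide Design

Complete $n$ to a right-handed orthonormal basis $n,n_2,n_3$. For $0\le\rho<1$, the coning guide is

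$$q_r(t)=q_d(0)\left[\sqrt{1-\rho^2}\,\exp(wtn/2)+\rho n_2\right]. \tag{4}$$

Its angular velocity is

$$\omega_r=w\sqrt{1-\rho^2}\left[\sqrt{1-\rho^2}\,n+\rho n_2\sin\tfrac{wt}2+\rho n_3\cos\tfrac{wt}2\right].$$

Thus $\|(q_d^{-1}q_r)_v\|=\rho$, $\|\omega_r\|=w\sqrt{1-\rho^2}$ and $\|\dot\omega_r\|\le w^2\rho/2$. The design uses $\rho=(\varepsilon-\mu)_+$.

### B. Composite Trigger Mechanism Design

The triggers keep the unused rate $y=\Omega-\|\omega_s\|$ in a moving band $[Y-W,Y]$, where

$$k=\varepsilon^{-1/2},\qquad Y=2\mu+k\,n^{\mathsf T}x,\qquad W=\min(Y,5\mu).$$

Define the position $\xi$ in the band, a level $F$ and a clock $\tau$ by

$$\xi=(Y-y)/W,\qquad F=\xi^2/2,\qquad \dot\tau=\xi/W. \tag{5}$$

For a small design parameter $\eta>0$, set

$$\begin{gathered}A=\Delta+\eta+g,\quad B=\Delta+\eta-g,\quad V=2\Delta+3\eta,\quad \varphi(a)=\frac{Va_+}{V+a_+},\\ R=\frac1{2\varphi(A)+2\varphi(B)},\quad F_*=R\varphi(B),\quad \xi_*=\sqrt{2F_*},\quad \theta=\min\left(\tfrac12\xi_*,1-\xi_*\right).\end{gathered} \tag{6}$$

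At $\eta=0$, one has $R=1/(4C)$. Whenever $A,B>0$,

$$\left(\tfrac12-F_*\right)\left(\tfrac1A+\tfrac1V\right)=F_*\left(\tfrac1B+\tfrac1V\right)=R. \tag{7}$$

*1) The turn-on trigger.* Each rest begins at $\xi=\xi_*$. If $|g|<\Delta$, it ends at the first time that

$$\big(S\ge R\text{ and }|\xi-\xi_*|\ge\theta\big)\quad\text{or}\quad S\ge2R, \tag{8}$$

where $S=\tau-\tau(t^{\rm off})+|F-F_*|/V$. If $|g|>\Delta$, take $\eta<|g|-\Delta$. Then $\xi_*\in\{0,1\}$, and the rest ends when $\xi=1-\xi_*$.

*2) The turn-off trigger.* A rest is followed by a *block* of pulses. Normally this is one pulse, which drives $\xi$ toward $\xi_*$ and ends on arrival. If $|\xi-\xi_*|<\theta$ at turn-on, two pulses are used. The first lowers $\xi$ to $\xi_*-\theta$, and the second raises it to $\xi_*$.

### C. Control Law Derivation

Let $e=J^{-1}n/\|J^{-1}n\|$, $\Pi=I-ee^{\mathsf T}$ and $z=\Pi J(v+kx)$. Sample $\hat z=z/\|z\|$ at the start of each block, with $\hat z=0$ if $z=0$. The held torque is

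$$u=\frac D\Delta\big[-g\pm(\Delta+2\eta)\big]e-M\hat z,\qquad M=\left(K+\tfrac32\right)(D+G). \tag{9}$$

The plus sign raises $\xi$ and the minus sign lowers it. The constant $K$ is evaluated at $\eta=0$:

$$K=\frac{4RV}{\theta\xi_*}\ \text{ if }|g|<\Delta,\qquad K=\frac V{|g|-\Delta}\ \text{ if }|g|>\Delta. \tag{10}$$

For $g=0$, $K=6+6\sqrt2$.

The controller starts by bringing the spacecraft close to the guide, as in Lemma 2 below. One pulse with $\hat z=0$ then takes $\xi$ to $\xi_*$.

## IV. ACTIVATION RATE ANALYSIS

### A. Main Theorems

Assumptions 1 and 2 hold throughout, and $J,D,\Omega,U,T_{\max}$ are fixed.

**Theorem 1.** *Let $0<\delta\le1$ and $L\ge0$ satisfy $\delta U>D+G+L$. There are $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0\le m\le\Omega$. Every reference with Lipschitz $\omega_d$, $\|\omega_d\|\le\Omega-m$ and $\|J\dot\omega_d\|\le L$ satisfies*

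$$\nu^*\le c\left(\frac1{\sqrt\varepsilon}+\frac1{m+\Omega\varepsilon^2}\right). \tag{11}$$

*This bound is achieved with the actuators on for a fraction $\delta$ of the time. For every steady spin with $w=\Omega-m$, the reverse inequality holds with $1/c$ in place of $c$.*

**Theorem 2.** *Consider steady spins about a fixed axis $n$.*

*(a) For every $\varepsilon\in(0,1)$, $\nu^*=\infty$ if $\mu\le0$, and $\nu^*\ge D/(4\lambda_{\max}\mu)-c$ if $\mu>0$. If $U>D+G+\lambda_{\max}w^2\varepsilon/2$, then $\nu^*$ is finite exactly when $\mu>0$.*

*(b) As $\varepsilon\to0$ and $\mu\to0^+$, $\liminf\mu\nu^*\ge C(\Delta,g)$.*

*(c) If also $\mu=o(\sqrt\varepsilon)$, $|g|\ne\Delta$ and $U\ge(K+2)(D+G)$, then*

$$\mu\nu^*\to C(\Delta,g).$$

*The controllers of Section III approach this constant as $\eta\to0$.*

*(d) In the limit of (b), admissible controllers that hold the torque on consecutive intervals of a fixed length $T_s$ satisfy $\liminf\mu/T_s\ge2\Delta$.*

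*Proof.* Both theorems are proved in Section VII.

### B. Further Discussion

For a spin at the limit, $\mu\sim\Omega\varepsilon^2/2$. If $n$ is a principal axis with moment $\lambda$, then $g=0$. For $U\ge16.5(D+G)$, Theorem 2(c) becomes

$$\nu^*\sim\frac{4D}{3\lambda\Omega\,\varepsilon^2}.$$

The exponent has a geometric source. A steady spin traces a great circle of the quaternion sphere, and the parallel circle (4) is shorter by the factor $\sqrt{1-\rho^2}$. At the limit, this saving is the only room available for absorbing the disturbance.

When $|g|<\Delta$, parts (c) and (d) give an advantage over periodic control of at least $2\Delta/C\ge3$. This does not conflict with [7], which uses a different performance measure.

## V. NUMERICAL EXAMPLE AND ANALYSIS

The spacecraft of [1] has principal moments close to $1.9$, $2.6$ and $2.8\ \mathrm{kg\,m^2}$, with $\Omega=3^\circ/\mathrm s$ and $U=0.05\ \mathrm{N\,m}$. The bound $D=1.7\times10^{-3}\ \mathrm{N\,m}$ covers its disturbance model. For a major-axis spin, $(K+2)(D+G)\approx0.0484\ \mathrm{N\,m}$, so the torque condition of Theorem 2(c) holds.

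The table evaluates the leading terms of Theorem 2 at an accuracy of $0.5^\circ$, that is, $\varepsilon=\sin0.25^\circ$. The entries are not simulation results.

| Margin $\Omega-w$ | $C/\mu$ (activations/s) | Periodic bound $2\Delta/\mu$ |
|---|---|---|
| $0.03^\circ/\mathrm s$ | 0.77 | 2.3 |
| $0.003^\circ/\mathrm s$ | 7.7 | 23 |
| $0$ | 810 | 2400 |

By these leading terms, removing the last one percent of margin multiplies the activation rate by about one thousand.

## VI. CONCLUSION

Given a torque reserve and advance knowledge of the reference, the rate margin used in [1] is not needed for tracking. Removing it raises the worst-case activation rate from order $\varepsilon^{-1/2}$ to order $\varepsilon^{-2}$. For steady spins under the conditions of Theorem 2(c), a composite trigger attains the best possible constant.

The constant is not determined here for weaker actuators, for $|g|=\Delta$, or for $\mu$ of order $\sqrt\varepsilon$ or larger. The lower bounds on $\nu^*$ use rapidly switching disturbances, which the assumptions of [1] allow. Smoother disturbance classes may permit lower rates.

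## VII. APPENDIX: Proof of Theorems 1 and 2

### A. Tracking a Guide

**Lemma 1.** *Let $\dot z=u+b$ with $\|b\|\le\beta\le M$. Divide time into cycles of length at most $T$. In each cycle, let $u=-M\hat z$ for at least a fraction $\beta/M$ of the cycle and $u=0$ otherwise, where $\hat z$ is the direction of $z$ at the start of the cycle. If $\|z\|\le2MT$ initially, then $\|z\|\le4MT$ always.*

*Proof.* A cycle with initial value $z_0$ and on-time $t_0$ ends with

$$\|z\|\le\big|\|z_0\|-Mt_0\big|+Mt_0\le\max(\|z_0\|,2MT).$$

Within a cycle, $z$ changes by at most $2MT$. ∎

**Lemma 2.** *Let a guide satisfy $\sup\|\omega_r\|<\Omega$ and $\|J\dot\omega_r\|\le L'$, with $\delta U>D+G+L'$ and $0<\delta\le1$.*

*(i) For $h\le h_0$ and sufficiently small initial errors, one pulse of length $\delta h$ per period $h$ keeps $\|v\|\le ch$ and $\|x\|\le ch^2$. The constants $c,h_0$ depend on the guide only through $L'$.*

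*(ii) From any allowed initial state, such pulses can bring $(p,v)$ arbitrarily close to $(1,0)$ in finite time without violating the rate limit.*

*Proof.* (i) In this proof only, put $k=\kappa/h$ for a small constant $\kappa$, and $z=J(v+kx)$. Use the pulses $u=-U\hat z$. Then $\dot z=u+b$, where

$$b=d-\omega_s\times J\omega_s-J\dot\omega_r+kJ\dot x. \tag{12}$$

By (2), $x^{\mathsf T}\dot x=p_0x^{\mathsf T}(J^{-1}z-kx)$. Hence, as long as $\|z\|\le5Uh$, we have $k\|x\|\le5Uh/\lambda_{\min}$, $p_0>0$ and $\|v\|\le10Uh/\lambda_{\min}$. It follows that

$$\|b\|\le D+G+L'+c(\kappa+h)\le\delta U$$

for small $\kappa$ and $h$. Lemma 1 gives $\|z\|\le4Uh$, so the bound $5Uh$ is never reached.

(ii) Build a transfer path from fixed-axis rotations. It brakes to rest, slews, waits, and accelerates so as to meet $(q_r,\omega_r)$ at a sufficiently late time. Its angular acceleration can be made arbitrarily small, and its rate stays bounded away from $\Omega$. Track this path by (i), with zero initial error and small $h$. ∎

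For the finiteness claim in Theorem 2(a), choose $\rho<\varepsilon$ in (4) with $w\sqrt{1-\rho^2}<\Omega$. Apply Lemma 2 with $\delta=1$ and small $h$, and use (2).

### B. Upper Bound for General References

**Lemma 3.** *Suppose $\|\omega_d\|\le\Omega$ and $\|J\dot\omega_d\|\le L$. For all small $\alpha>0$ there is a guide with*

$$\|q_r-q_d\|\le c\alpha,\qquad \|\omega_r\|\le\Omega(1-\alpha^2/40),\qquad \|J\dot\omega_r\|\le L+c\alpha.$$

*Proof.* Rescale time so that $\Omega=2$. Then $\gamma=q_d$ is a curve on the unit sphere of $\mathbb R^4$ with $\|\gamma'\|\le1$ and bounded $\gamma''$.

On each window $[2\pi j,2\pi(j+1)]$, transport an orthonormal basis $E_1,E_2,E_3$ of $\gamma^\perp$ by $E'=-\langle E,\gamma'\rangle\gamma$. It remains an orthonormal basis of $\gamma^\perp$. For $E\in\{\pm E_1,\pm E_2,\pm E_3\}$, put

$$f(s)=\sin^2(s/2),\qquad a=\langle E,\gamma'\rangle,\qquad \psi=\gamma\cos\alpha f+E\sin\alpha f.$$

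The derivative

$$\psi'=(\gamma'-aE)\cos\alpha f+(a+\alpha f')(E\cos\alpha f-\gamma\sin\alpha f)$$

is a sum of two orthogonal terms. Consequently,

$$\|\psi'\|\le\tfrac12(1+\|\psi'\|^2)\le H_0:=1+\alpha f'a+\tfrac12\alpha^2f'^2-\tfrac12(1-a^2)\sin^2\alpha f.$$

Over the six choices of $E$, the mean of $a$ is zero and the mean of $a^2$ is at most $1/3$. Over a window, the means of $f^2$ and $f'^2$ are $3/8$ and $1/8$. Some choice of $E$ therefore gives $H_0$ a window mean of at most

$$1+\frac{\alpha^2}{16}-\frac{\alpha^2}8+O(\alpha^4)\le1-\frac{\alpha^2}{20}.$$

Make such a choice in each window. Since $f=f'=0$ at the endpoints, the pieces of $\psi$ join in a $C^1$ curve. The difference $\psi-\gamma$ and its first two derivatives are $O(\alpha)$.

Next, put $H=H_0+\alpha^2/20+\ell_jf$, where $0\le\ell_j=O(\alpha)$ makes the mean of $H$ on window $j$ equal to one. Then $H$ is continuous, and $H-1$ and $H'$ are $O(\alpha)$. The time change $t(s)=\int_0^sH$ fixes the window endpoints, so $t-s=O(\alpha)$.

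Define $q_r(t(s))=\psi(s)$. Its speed is at most $H_0/H\le1-\alpha^2/40$. Its position and first two derivatives differ from those of $\gamma$ at $s$ by $O(\alpha)$. The remaining two bounds follow, using $\dot\omega_r=2(q_r^{-1}\ddot q_r)_v$. ∎

To prove (11), use the reference itself as the guide if $m\ge\Omega\varepsilon^2$. Otherwise use Lemma 3 with $\alpha$ a small multiple of $\varepsilon$. In both cases the guide is within $\varepsilon/2$ of the reference and has rate margin at least $(m+\Omega\varepsilon^2)/c$. Apply Lemma 2 with $h$ a small multiple of $\min(\sqrt\varepsilon,m+\Omega\varepsilon^2)$. By (2), the resulting controller is admissible, and its rate is $1/h$.

### C. Lower Bounds for Steady Spins

Fix an admissible controller, and let $\nu$ be its worst-case activation rate. The constant $\Lambda=(\sqrt3U+D+G)/\lambda_{\min}$ bounds $\|\dot\omega_s\|$.

**Lemma 4.** *Every closed-loop trajectory satisfies $\overline y\le\mu$. If $\mu>0$ and $\varepsilon$ is small, then also*

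$$\overline{\|\omega_s-\Omega n\|^2}\le c(\mu+\varepsilon). \tag{13}$$

*Proof.* Write $q_d(0)^{-1}q_s=\zeta_1+\zeta_2n_2$, with $\zeta_1,\zeta_2$ in the complex plane spanned by $1$ and $n$. Then $q_{e0}=\operatorname{Re}(\exp(-wtn/2)\zeta_1)$.

For any $\varepsilon'\in(\varepsilon,1)$, eventually $|q_{e0}|\ge\sqrt{1-\varepsilon'^2}$, and $q_{e0}$ has constant sign. Hence $|\zeta_1|\ge\sqrt{1-\varepsilon'^2}$, and a continuous argument $\chi$ of $\zeta_1$ differs from $wt/2$ by a bounded amount. Integrating $\|\omega_s\|=2\|\dot q_s\|\ge2|\zeta_1||\dot\chi|$ and letting $\varepsilon'\to\varepsilon$ proves the first claim.

Applying (2) with the reference as guide gives, for large $t$,

$$2\operatorname{sgn}(q_{e0})\,\dot q_{ev}=\omega_s-wn+O(\varepsilon). \tag{14}$$

So long-time means of $\omega_s$ equal $wn+O(\varepsilon)$. Now use $\|\omega_s-\Omega n\|^2\le2\Omega(\Omega-n^{\mathsf T}\omega_s)$ and $\Omega-w\le\mu$. ∎

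Divide time into *cells* of a small fixed length $h$, and let $N_i$ count the activations that start in cell $i$. The switching instants cut this cell into *phases*: at most $N_i+1$ pulses and at most $N_i+1$ rests.

The disturbances below are constant on each phase and are selected at its start, once $u$ is known. Because the controller is deterministic and causal, this recursion defines an ordinary signal $d(t)$. The phases cannot accumulate, since $N(T)$ is finite for every disturbance.

Write $\Delta(\cdot)$ and $g(\cdot)$ for the quantities of Section III as functions of the axis. Let $n_i$ be the direction of $\omega_s$ at the start of cell $i$, chosen arbitrarily if $\omega_s=0$.

**Lemma 5.** *Let $0<\vartheta<D/\lambda_{\max}$. For all sufficiently small $h$, independently of the controller, and for every constant $Y\in(0,\Lambda h]$, some disturbance forces*

$$N_i+2\ge\frac{4C_i}{Y^2}\int_{\text{cell }i}(Y-y)_+\,dt\quad\text{for all }i, \tag{15}$$

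*where $C_i=C(\Delta(n_i)-\vartheta,g(n_i))$.*

*Proof.* If $y>2\Lambda h$ at the start of the cell, the integral vanishes and we take $d=0$. Otherwise, $\|\omega_s-\Omega n_i\|\le3\Lambda h$ throughout the cell.

Use the constants (6) with $\eta=0$ and with $(\Delta,g)$ replaced by $(\Delta(n_i)-\vartheta,g(n_i))$. Put $\xi=(1-y/Y)_+$, $F=\xi^2/2$ and $\dot\tau=\xi/Y$. The rate limit gives $0\le F\le\frac12$, and $\dot F=\dot\tau\,\frac d{dt}\|\omega_s\|$. Since $R=1/(4C_i)$, we must show that $\tau$ gains at most $R(N_i+2)$ in the cell.

In a given phase, set $r_+=A+n_i^{\mathsf T}J^{-1}u$ and $r_-=V-r_+$. Call the two disturbances $\pm DJ^{-1}n_i/\|J^{-1}n_i\|$ the upward and downward pushes. For small $h$, replacing $\omega_s$ by $\Omega n_i$ in the expression for $\frac d{dt}\|\omega_s\|$ changes it by at most $\vartheta$. Hence the upward push gives $\dot F\ge r_+\dot\tau$, and the downward push gives $\dot F\le-r_-\dot\tau$. In a rest, $(r_+,r_-)=(A,B)$. Let $F_0$ be the value of $F$ at the start of the phase.

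**1.** Suppose $\min(A,B)\le0$. In a rest, one push limits the gain of $\tau$ to $1/(2\max(A,B))$. In a pulse, one push limits it to $1/(2V)$. The latter is immediate if $r_+$ or $r_-$ is at least $V$. Otherwise both are positive, and

$$\min\left(\frac{1/2-F_0}{r_+},\frac{F_0}{r_-}\right)\le\frac1{2V}.$$

The two limits sum to $R$, so the cell gains at most $R(N_i+1)$.

**2.** Suppose $A,B>0$. Define the potential

$$P(F)=-\frac{(F-F_*)_+}A-\frac{(F_*-F)_+}B.$$

By (7), $-R\le P\le0$. In a rest, push away from $F_*$. Then $\tau+P$ does not increase.

We claim that in a pulse one push limits the gain of $\tau+P$ to $R$. By symmetry, assume $F_0\ge F_*$. If $r_+\ge A$, the upward push allows no gain.

Otherwise $r_->B$. Under the downward push, $\tau+P$ cannot increase once $F\le F_*$, so it gains at most

$$X_-=(F_0-F_*)\left(\frac1{r_-}+\frac1A\right).$$

If $r_+\le0$, then $r_-\ge V$, and $X_-\le R$ by (7). If $0<r_+<A$, the upward push allows a gain of at most $X_+=(\frac12-F_0)/r_+$. Moreover,

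$$\frac{r_+}VX_++\frac{r_-}VX_-\le\frac{1/2-F_*}V+\frac{F_0-F_*}A\le R.$$

The weights sum to one, so $\min(X_+,X_-)\le R$, which proves the claim.

Summing over phases, $\tau+P$ gains at most $R(N_i+1)$. Hence $\tau$ gains at most $R(N_i+2)$. ∎

*Proof of the lower bounds in Theorem 2(a).* Take $\vartheta=D/(2\lambda_{\max})$, so that $4C_i\ge D/\lambda_{\max}$. Summing (15) and using $\overline y\le\mu$ gives

$$\nu+\frac2h\ge\frac D{\lambda_{\max}}\,\frac{Y-\mu}{Y^2}.$$

If $\mu\le0$, let $Y\to0$. If $0<2\mu\le\Lambda h$, take $Y=2\mu$. Larger $\mu$ is covered by increasing $c$. ∎

*Proof of Theorem 2(b).* Fix $C'\in(0,C(\Delta,g))$. Call a cell good if $\|\omega_s-\Omega n\|\le2\Lambda h$ at its start. By continuity, $\vartheta$ and $h$ can be fixed so that $C_i\ge C'$ in every good cell.

In any other cell, $\|\omega_s-\Omega n\|>\Lambda h$ throughout. By (13), these cells have upper density $o(1)$. Sum (15) over the good cells with $Y=2\mu$. Since $(Y-y)_+\le Y$,

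$$\nu+\frac2h\ge\frac{4C'}{Y^2}\big(Y-\mu-o(1)Y\big)=\frac{C'-o(1)}\mu.$$

The estimate is uniform over controllers. Let $C'\to C(\Delta,g)$. ∎

*Proof of the lower bound in Theorem 1.* Here $0<\mu\le m+\Omega\varepsilon^2$, so Theorem 2(a) supplies the second term of (11), up to an additive constant.

The first term follows from the standard parabolic-arc argument. Let $e_1$ be a principal axis. In each phase take $d=\pm De_1$, with the sign that $e_1^{\mathsf T}(u-\omega_s\times J\omega_s)$ has at its start. For small fixed $h$, $e_1^{\mathsf T}\dot\omega_s$ then keeps one sign during the phase and has modulus at least $D/(2\lambda_{\max})$.

If the phase has length $T$, the integrals of $e_1^{\mathsf T}\omega_s$ over its two halves differ by at least $DT^2/(8\lambda_{\max})$. By (14), they eventually differ by $O(\varepsilon)$. So $T\le c\sqrt\varepsilon$, and $\nu\ge1/(c\sqrt\varepsilon)-1/h$. Averaging the two lower bounds absorbs the additive constants for small $\varepsilon$. ∎

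### D. Analysis of the Composite Trigger

This subsection proves Theorem 2(c). Fix a small $\eta$. All $o(\cdot)$ terms refer to $\varepsilon\to0$ and $k\mu\to0$, and are uniform in time and in the disturbance.

Since $|g|\le G\Delta/D$, the two orthogonal terms of (9) have norms at most $D+G+O(\eta)$ and $M$. Thus $\|u\|\le(K+2)(D+G)\le U$. Lemma 2(ii) lets us start with arbitrarily small errors, so that $Y/\mu$ is close to $2$ and $\xi$ is close to $1/2$.

**1. Local equations.** Let $Q$ be a constant, to be fixed in Step 3. Consider the motion for as long as

$$\|v\|+k\|x\|\le Q\mu,\qquad \mu/2\le Y\le7\mu. \tag{16}$$

The guide satisfies $\|\omega_r\|=\Omega-\mu+O(\varepsilon\mu)$, $\omega_r=\Omega n+o(1)$ and $\dot\omega_r=o(1)$. Together with (2), this gives

$$\dot x=v+o(\mu),\qquad y=\mu-n^{\mathsf T}v+o(\mu),\qquad \dot Y=k\big(\mu-y+o(\mu)\big). \tag{17}$$

In particular, $\dot Y$ and $\dot W$ are $o(1)$. Introduce the scaled time $\sigma$ by $\dot\sigma=1/W$. Then

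$$\frac{d\xi}{d\sigma}=g+n^{\mathsf T}J^{-1}(u+d)+o(1),\qquad d\tau=\xi\,d\sigma,\qquad dF=\frac{d\xi}{d\sigma}\,d\tau.$$

Once the error term is below $\eta$, the slope $d\xi/d\sigma$ lies in $[-B,A]$ during a rest. It lies in $[\eta,V]$ during a raising pulse and in $[-V,-\eta]$ during a lowering pulse.

**2. Rests and blocks.** Suppose first that $|g|<\Delta$. During a rest with $\xi\in[0,1]$, the gain of $\tau$ is at least $(F-F_*)/A$ and at least $(F_*-F)/B$. By (7),

$$S\ge R\max\left(\frac{F-F_*}{1/2-F_*},\ \frac{F_*-F}{F_*}\right). \tag{18}$$

Hence (8) fires no later than the arrival of $\xi$ at $0$ or $1$. Pulses move $\xi$ monotonically to points of $[0,1]$, so $0\le\xi\le1$ always.

The following block returns $F$ to $F_*$, and therefore adds at least $|F-F_*|/V$ to $\tau$. A two-pulse block is used only when $S\ge2R$. Thus *a rest and the following block increase $\tau$ by at least $R$ per activation*.

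Next we bound the durations. Since $A,B<V$, the variable $S$ is nondecreasing during a rest, and

$$dS=\xi\,d\big(\sigma+|\xi-\xi_*|/V\big).$$

While $S<R$, (18) gives $\xi\ge\xi_*\sqrt{1-S/R}$. Afterwards the rest continues only while $\xi\ge\xi_*/2$ and $S<2R$. Its scaled duration is therefore at most

$$\int_0^R\frac{dS}{\xi_*\sqrt{1-S/R}}+\frac{2R}{\xi_*}=\frac{4R}{\xi_*}.$$

A block has scaled duration between $\theta/V$ and $2/\eta$.

If $|g|>\Delta$, each rest and each pulse crosses $[0,1]$ monotonically. Together they increase $\tau$ by at least $1/(2\max(A,B))+1/(2V)=R$. A rest has scaled duration at most $1/(|g|-\Delta-\eta)$, and a pulse between $1/V$ and $1/\eta$.

In both cases, a cycle made of a block and the next rest lasts at most $T_c=c_\eta\mu$ in real time, where $c_\eta$ is independent of $Q$. The same bound can be taken for the initial pulse and rest. During a cycle, $W$ changes by a factor $1+o(1)$. By (10), the actuators are therefore on for at least a fraction $1/(K+\frac54)$ of each cycle when $\eta$ is small.

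**3. Invariance of (16).** At $Y=\mu/2$ we have $y\le\mu/2$, so $\dot Y>0$ by (17). At $Y=7\mu$ we have $y\ge2\mu$, so $\dot Y<0$. Thus $Y$ stays strictly inside its interval, and

$$k|n^{\mathsf T}x|\le5\mu,\qquad |n^{\mathsf T}v|\le7\mu.$$

Next, $\dot z=\Pi u+\Pi b$, with $b$ as in (12) and $\|\Pi b\|\le D+G+o(1)$. The first block starts with $\|z\|\le2MT_c$. By Step 2 and the choice of $M$, Lemma 1 gives $\|z\|\le4MT_c$.

Since $\frac d{dt}\Pi Jx=z-k\Pi Jx+o(\mu)$, it follows that

$$k\|\Pi Jx\|\le4MT_c+\mu,\qquad \|\Pi Jv\|\le8MT_c+\mu.$$

The linear map $a\mapsto(n^{\mathsf T}a,\Pi Ja)$ is injective, because $n^{\mathsf T}a=(\Delta/D)e^{\mathsf T}Ja$. Hence $\|v\|+k\|x\|\le Q_0\mu$, with $Q_0$ independent of $Q$. Taking $Q=2Q_0$ shows that (16) holds for all time.

**4. Admissibility and activation count.** The rate limit holds because $y\ge Y-W\ge0$. Pulses last at most $T_c\le T_{\max}$ for small $\mu$. Blocks have durations bounded below, so activations do not accumulate. Since $\mu\sqrt\varepsilon=o(\min(\mu,\varepsilon))$, (2) gives

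$$\|q_{ev}\|\le(\varepsilon-\mu)_++Q\mu\sqrt\varepsilon\le\varepsilon.$$

The controller is therefore admissible.

By Step 2, $RN(T)$ exceeds the total gain of $\tau$ by at most a constant independent of $T$. By (5) and (17),

$$\dot\tau=\frac{Y-y}{W^2}=\frac{Y-\mu}{W^2}+\frac{\dot Y}{kW^2}+o(1/\mu).$$

The first term is at most $1/(4\mu)$. For $Y\le5\mu$ this is the inequality $(Y-2\mu)^2\ge0$, and for $Y>5\mu$ it follows from $6/25<1/4$. The second term is the time derivative of a bounded function of $Y$, so its long-time mean is zero. Therefore

$$\nu^*\le\frac{1+o(1)}{4R\mu}.$$

As $\eta\to0$, $1/(4R)\to C(\Delta,g)$. With part (b), this proves Theorem 2(c). ∎

### E. Lower Bound for Periodic Control

It remains to prove Theorem 2(d). Part (a) gives $T_s=O(\mu)$. Apply the constant disturbance $d=-De$, and fix a small $\vartheta>0$. Call a sampling instant $t_j$ good if $\|\omega_s(t_j)-\Omega n\|\le\vartheta$. By (13) and $\|\dot\omega_s\|\le\Lambda$, the other instants have upper density $o(1)$.

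Let $t_j$ be good. Reversing the disturbance on $[t_j,t_{j+1})$ leaves the held torque unchanged and changes $\omega_s(t_{j+1})$ by $2T_sDJ^{-1}e+O(T_s^2)$. The modified trajectory must also obey the rate limit. Since $Dn^{\mathsf T}J^{-1}e=\Delta$, the original trajectory satisfies

$$y(t_{j+1})\ge\big(2\Delta-c(\vartheta+T_s)\big)T_s.$$

If $t_{j-1}$ is also good, this bound holds at both ends of $[t_j,t_{j+1}]$. On that interval $u$ and $d$ are constant, so $\ddot y$ is bounded. The bound therefore holds throughout the interval, with a larger $c$. Lemma 4 now gives

$$\mu\ge(1-o(1))\big(2\Delta-c(\vartheta+T_s)\big)T_s.$$

Passing to the limit and then letting $\vartheta\to0$ completes the proof. ∎
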